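\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\R}{\mathbb{R}}\newcommand{\N}{\mathbb{N}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}\newcommand{\ee}{\mathrm{e}}
\newcommand{\CE}{C_{\mathrm{E}}}\newcommand{\Pb}{\overline{\Phi}}
\renewcommand{\epsilon}{\varepsilon}\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}\renewcommand{\theta}{\vartheta}

\begin{document}
\title[Two optimal Berry--Esseen inequalities]{The Berry--Esseen inequality holds with
Kolmogorov's constant for symmetric summands and with Esseen's constant for Bernoulli convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
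For sums of independent symmetric random variables with finite third moments, the optimal
constant in the Berry--Esseen inequality is shown to be $1/\sqrt{2\pi}$. For Bernoulli
convolutions (Poisson binomial laws) it is shown to be $(\sqrt{10}+3)/(6\sqrt{2\pi})$.
In both results the summands need not be identically distributed, and neither their number
nor their Lyapunov ratio is restricted.

Both proofs use a reduction in the manner of Chebyshev and Hoeffding. The first leads to weighted
Rademacher sums, treated here by a sharp pointwise comparison with their zero bias
transforms. The second leads to binomial laws, where a theorem of Schulz applies.
\end{abstract}
\maketitle

\section{Introduction and results}
For independent real random variables $X_1,\ldots,X_n$ with finite third moments, whose sum $S$
has mean $\mu$ and variance $\sigma^2>0$, let
\[
 \Delta\coloneqq\sup_{x\in\R}\Big|\PP(S\le x)-\Phi\Big(\frac{x-\mu}{\sigma}\Big)\Big|,
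 \qquad L\coloneqq\frac1{\sigma^3}\sum_{i=1}^n\E|X_i-\E X_i|^3,
\]
with $\Phi$ the standard normal distribution function. The Berry--Esseen theorem says that
\begin{equation}\label{Eq:BE}
 \Delta\le CL
\end{equation}
for some universal constant $C$. Two values have been proposed for the least such constant,
each suggested by binomial laws.

First, symmetric binomial laws show that $C$ is at least
\[
 \phi_0\coloneqq\frac1{\sqrt{2\pi}}=0.398942\ldots,
\]
the value proposed by \citet{Kolmogorov}. For these laws, \citet{HM} proved \eqref{Eq:BE} with
$C=\phi_0$, and \citet{MS} extended the resulting bound $\phi_0/(2\sigma)$ to symmetric
hypergeometric laws.

Second, \citet{Esseen} found that a slightly biased coin, with success probability
$(4-\sqrt{10})/2$, raises the lower bound to
\[
 \CE\coloneqq\frac{\sqrt{10}+3}{6\sqrt{2\pi}}=0.409732\ldots,
\]
which has since been the conjectured value. \citet[Theorem 1]{Schulz} proved that
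\begin{equation}\label{Eq:Schulz}
 \Delta<\CE L\quad\text{if the $X_i$ are identically distributed Bernoulli variables.}
\end{equation}

Outside such special families, the literature offers asymptotic results and nonoptimal
constants. \citet{Chistyakov} showed that, as $L\to0$, the asymptotically best constant is $\CE$ in
general and $\phi_0$ for symmetric summands. His bounds carry positive remainder terms, as do the
explicit ones of \citet{Shevtsova2012}. \citet{HC} proved \eqref{Eq:BE} with $C=\CE$ for
identically distributed summands and $n\ge2\lceil\exp(10^{17})\rceil$. The best published
unrestricted constants known to us are those of \citet{Shevtsova2013}, namely $0.5583$ in general
and $0.4690$ for identically distributed summands.

Our starting point is the theorem of \citet{Mattner}, which extends \citet{Hoeffding1956} and
earlier work of Chebyshev. It concerns {\em Bernoulli convolutions}, the laws of $S$ when the $X_i$
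are $\{0,1\}$-valued. Given $n$ and the first $r$ cumulants $\kappa_1,\ldots,\kappa_r$, it says that
any expectation is maximised at a shifted convolution of at most $r$ binomial laws.
For Bernoulli convolutions, $L$ is a function of $\kappa_2$ and $\kappa_4$, see \eqref{Eq:BC} below.
So the case $r=4$ reduces \eqref{Eq:BE} to convolutions of four binomials. We show that one binomial
suffices for the constant $\CE$ if the cumulants are allowed to move, and that a related argument
applies to arbitrary symmetric summands.

We call $X$ {\em symmetric} if $X-\E X$ and $\E X-X$ have the same law. The letter $\epsilon$, with or
without indices, denotes independent variables uniform on $\{-1,1\}$, and $\sum a_i\epsilon_i$ is
called a {\em Rademacher sum}. We put $\phi\coloneqq\Phi'$, $\Pb\coloneqq1-\Phi$,
$x_+\coloneqq\max\{x,0\}$, and $\E[Y;A]\coloneqq\E\, Y\mathbf 1_A$.

\begin{Thm}\label{Thm:sym}
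Let $n\in\N$, and let $X_1,\ldots,X_n$ be independent and symmetric, with finite third moments and
$\sigma>0$. Then
\begin{equation}\label{Eq:sym}
 \Delta\le\frac{L}{\sqrt{2\pi}}\,.
\end{equation}
\end{Thm}

\begin{Thm}\label{Thm:BC}
Let $n\in\N$, and let $X_1,\ldots,X_n$ be independent Bernoulli variables with success probabilities
$p_1,\ldots,p_n\in[0,1]$ and $\sigma>0$. Then, with $\kappa_r$ the $r$th cumulant of $S$,
\begin{equation}\label{Eq:BC}
 \Delta<\CE L=\frac{\sqrt{10}+3}{6\sqrt{2\pi}}\cdot\frac{2\kappa_2+\kappa_4}{3\kappa_2^{3/2}}\,.
\end{equation}
\end{Thm}

Both constants are optimal, by the binomial examples above. Thus Kolmogorov's value, which
Esseen refuted by means of skew summands, is correct for symmetric ones. We do not determine the
optimal constant for arbitrary summands.

If $|X_i-\E X_i|\le M$ for each $i$, then \eqref{Eq:sym} gives $\Delta\le M/(\sqrt{2\pi}\,\sigma)$.
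The right hand side of \eqref{Eq:BC} can be evaluated without knowing the $p_i$. So it is explicit for
all nondegenerate hypergeometric laws, which are Bernoulli convolutions by \citet{VM}, and for other
combinatorial Bernoulli convolutions with four known moments.

The two proofs share one idea. We move a supposed counterexample along a line of laws, on which
$\PP(S\le x)$ is affine, to a point where the violation is maximal. For Theorem~\ref{Thm:BC} this is
Hoeffding's line, on which $p_i+p_j$ is fixed. For Theorem~\ref{Thm:sym} it consists of the symmetric
laws on $\{\pm a,\pm b\}$. Its midpoint is the law of
$\frac{a+b}2\epsilon_1+\frac{b-a}2\epsilon_2$, and counting this as two summands lowers $L$.
Variations of extremal laws in the Berry--Esseen problem were used before, for example by
\citet{Tyurin} and \citet{HC}.

For Rademacher sums, unequal weights are handled by Lemma~\ref{Lem:key}, which compares $S$ with its
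zero bias transform in the sense of \citet{GR}. The lemma was suggested by the overshoot inequality
of \citet{Lorden}. Induction on the number of weights is a familiar device for Rademacher sums,
see \citet{BGH}, and Lemma~\ref{Lem:Stein} is an instance of the method of \citet{Stein}.
Apart from standard facts, the results we quote are \eqref{Eq:Haagerup} and \eqref{Eq:Tyurin} for
Theorem~\ref{Thm:sym}, and \eqref{Eq:Schulz} for Theorem~\ref{Thm:BC}. All numerical steps can be checked
with a pocket calculator and a table of $\Phi$.

\section{Proofs}
Up to Lemma~\ref{Lem:Rad}, let $S=\sum_{i=1}^na_i\epsilon_i$ with all $a_i>0$, and let $F$ be its
distribution function. We put
\[
 V\coloneqq\sum a_i^2,\qquad \ell\coloneqq\frac1V\sum a_i^3,\qquad M\coloneqq\max a_i,
\]
\[
 \tau(x)\coloneqq\E[S;S>x],\qquad H(x)\coloneqq VF(x)-\int_{-\infty}^x\tau,\qquad
 \Omega(x)\coloneqq\int_{-\infty}^xH .
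\]
The function $\tau/V$ is a probability density, that of the zero bias transform, and it decreases on
$[0,\infty[$. For a single summand $a\epsilon$, the functions $\tau,H,\Omega$ vanish outside $[-a,a[$, and
on that interval they are
\begin{equation}\label{Eq:single}
 \tau(x)=\frac a2,\qquad H(x)=-\frac{ax}2,\qquad \Omega(x)=\frac a4(a^2-x^2).
\end{equation}
If $S$ is split into two independent parts $S_1$ and $S_2$, then, in obvious notation,
\begin{equation}\label{Eq:Leibniz}
 \tau(x)=\E\tau_1(x-S_2)+\E\tau_2(x-S_1),\quad\text{and likewise for $H$ and $\Omega$.}
\end{equation}
Hence the three functions have compact support, and
\begin{equation}\label{Eq:Omega}
 0\le\Omega\le\tfrac12M^2\tau .
\end{equation}
In the same way one gets $|H|\le M\tau$. The next lemma replaces the maximum $M$ by the mean $\ell$.
For equal weights it holds with equality at each atom.

\begin{Lem}\label{Lem:key}
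We have $|H|+\dfrac{\Omega}{2M}\le\ell\tau$ on $\R$.
\end{Lem}
\begin{proof}
We use induction on $n$, the case $n=1$ being clear from \eqref{Eq:single}. By symmetry it suffices
to bound $H$ in place of $|H|$. Write $S=S_1+a\epsilon$ with $a=M$, and let the index $1$ refer to
$S_1$. Fix $x$ and put
\[
 \gamma\coloneqq a-\ell_1\in[0,a],\quad z\coloneqq x+a,\quad D\coloneqq z-S_1,\quad
 W\coloneqq\{0\le D<2a\},\quad \psi(w)\coloneqq\frac w2+\frac{w^2}{4a},
\]
\[
 T(w)\coloneqq\tau_1(z-w)=T(0)+\E[S_1;0\le D<w]\quad\text{for }w\ge0 .
\]
By \eqref{Eq:single}, \eqref{Eq:Leibniz} and the inductive hypothesis,
\[
 \Big(H+\frac\Omega{2a}-\ell\tau\Big)(x)\le
 \frac a2\,\E[a-\ell-\psi(D);W]-(\ell-\ell_1)\frac{T(0)+T(2a)}2 .
\]
Here $a-\ell=V_1\gamma/V$ and $\ell-\ell_1=a^2\gamma/V$. So we may assume $\gamma>0$ and have to prove
\begin{equation}\label{Eq:goal}
 \E\Big[V_1-\frac V\gamma\psi(D);W\Big]\le a\big(T(0)+T(2a)\big).
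\end{equation}

For $w>0$, the hypothesis $|H_1|\le\ell_1\tau_1$ yields
\begin{align*}
 V_1\PP(0\le D<w)&=\int_0^wT+H_1(z)-H_1(z-w)\\
 &\le(w+2\ell_1)T(0)+\E[S_1(w-D+\ell_1);0\le D<w].
\end{align*}
Let $r$ be continuous and decreasing on $[0,\infty[$, with compact support and $r(0)=1$. Put
$m\coloneqq\int_0^\infty r$ and $q(w)\coloneqq\int_0^wr+\ell_1(1-r(w))\ge0$. Integrating the last
inequality with respect to $-\dd r(w)$ gives
\[
 \E\big[V_1r(D)-S_1\big(m+\ell_1-q(D)\big);D\ge0\big]\le(m+2\ell_1)T(0),
\]
where $m+\ell_1-q(w)=\int_w^\infty r+\ell_1r(w)\ge0$. If $r(2a)=0$ or $z<0$, then the integrand is
nonnegative on $\{D\ge2a\}$, and hence
\begin{equation}\label{Eq:conc}
 \E[V_1r(D)+S_1q(D);W]\le\ell_1T(0)+(m+\ell_1)T(2a).
\end{equation}

{\em Case 1: $z\ge0$.} Take $r\coloneqq(1-\psi/\gamma)_+$. Since $\psi(w)\ge w/2$, we have $r(2a)=0$ and
$m\le\gamma$. So the right hand side of \eqref{Eq:conc} is at most that of \eqref{Eq:goal}. As
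$S_1\ge-D$ and $V=V_1+a^2$, it remains to check that $\gamma wq(w)\le a^2\psi(w)$, that is,
\[
 \gamma q(w)\le\tfrac12a^2+\tfrac14aw\quad\text{for }0\le w\le2a .
\]
We may assume $\psi(w)\le\gamma$, since $q$ is constant beyond that range. Then $\psi(w)\le w$ gives
\[
 \gamma q(w)-\frac{aw}4=\int_0^w(\gamma-\psi)+\ell_1\psi(w)-\frac{aw}4
 \le\frac{3aw}4-\frac{w^2}4-\frac{w^3}{12a}\le\frac{5a^2}{12}.
\]

{\em Case 2: $-V_1/a\le z<0$.} Take $r(w)\coloneqq(1-\frac w{4\gamma})_+$. Then $m=2\gamma$, and
\eqref{Eq:conc} reads
\[
 \E\big[V_1r(D)+S_1\big(q(D)-\gamma\big);W\big]\le a\big(T(0)+T(2a)\big).
\]
On $W$ put $\xi\coloneqq1-r(D)\in[0,1]$. Then $D\ge4\gamma\xi$, $0\ge S_1\ge-V_1/a-D$, and
\[
 q(D)-\gamma=a\xi+\gamma(3\xi-2\xi^2-1)\le a\xi+\tfrac14\gamma\xi^2\eqqcolon\overline q .
\]
So it suffices to have $V_1\xi+(V_1/a+D)\overline q\le(V_1+a^2)\psi(D)/\gamma$. This follows from
\[
 \xi+\frac{\overline q}a\le2\xi+\frac{4\gamma\xi^2}a\le\frac{\psi(D)}\gamma
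 \qquad\text{and}\qquad \gamma D\overline q\le D\,\frac{aD+a^2}4\le a^2\psi(D).
\]

{\em Case 3: $z<-V_1/a$.} Here $aT(0)=a\,\E[-S_1;S_1\le z]\ge V_1\PP(W)$, which implies \eqref{Eq:goal}.
\end{proof}

From here up to Lemma~\ref{Lem:Rad} we assume $V=1$, so that $\ell=L$ and
$\tau\le\tau(0)=\frac12\E|S|\le\frac12$. We put $F^*(x)\coloneqq\int_{-\infty}^x\tau$, so that $H=F-F^*$
and $F^*(0)=\frac12$. For $y\ge0$ let
\[
 R(y)\coloneqq\frac{\Pb(y)}{\phi(y)}=\int_0^\infty\ee^{-ys-s^2/2}\,\dd s,\qquad
 J(y)\coloneqq\frac{\Phi(y)-\frac12}{\phi(y)},\qquad I(y)\coloneqq\int_0^y\ee^{-s^2/2}\,\dd s,
\]
\[
 \chi(y)\coloneqq(2\Phi(y)-1)R''(y),\qquad \theta(y)\coloneqq\frac{y+\chi(y)}{2y},\qquad
 \eta(y)\coloneqq\frac{1-\ee^{-y^2/2}}{y^2/2},
\]
with $\theta(0)=\eta(0)=1$. Then $I\le1/(2\phi_0)<1.2534$ and $R'''<0$. The power series of $J$ has
nonnegative coefficients, so $J'''$ is positive and increasing. Further
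\begin{equation}\label{Eq:RJ}
 R'=yR-1,\quad J'=yJ+1,\quad R''=(1+y^2)R-y,\quad J''=(1+y^2)J+y,
\end{equation}
and hence
\begin{equation}\label{Eq:J3}
 2\Pb(y)\int_0^yJ'''=2\Pb(y)J''(y)=y+\chi(y)=2y\theta(y).
\end{equation}
We shall also use
\begin{equation}\label{Eq:phi3}
 |\Phi^{(4)}(x)|=|x(3-x^2)|\phi(x)\le1.381\,\phi_0\quad\text{for }x\in\R .
\end{equation}

\begin{Lem}\label{Lem:elem}
We have $\chi(y)\le\min\{y,0.294\}$ for $y\ge0$, and
\[
 \theta\le0.61\ \text{ on }[1,\infty[,\qquad \theta\le\eta\ \text{ on }[0,1.4],\qquad
 \theta\le0.9\,\eta\ \text{ on }[\tfrac13,1].
\]
Further $I(y)\le y/(1+y^2/6)$ for $y\in[0,2]$.
\end{Lem}
\begin{proof}
The function $\chi(y)/y$ is decreasing and at most $2\phi_0R''(y)$. The latter is convex, equal to
$1$ at $0$, and less than $\frac14$ at $1$. So $\chi(y)\le y$, and $\theta(y)\le1-\frac38y$ on $[0,1]$.
Also $yR''(y)=\int_0^\infty ys\ee^{-ys}s\ee^{-s^2/2}\dd s\le1/\ee$, so $\chi\le2\phi_0/\ee<0.294$.
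The claims on $\theta$ now follow from $\theta(1)=0.606\ldots$ and from $\eta$ being decreasing with
$\eta(y)\ge1-y^2/4$ and $\eta(1.4)>0.63$.

With $u=y^2/6$, the derivatives of $y/(1+y^2/6)$ and $I(y)$ have the quotient
$\ee^{3u}(1-u)/(1+u)^2$. This starts at $1$, increases up to $u=\frac13$, and then decreases. So it
suffices to check the last claim at $y=2$, where $I(2)=1.196\ldots<1.2$.
\end{proof}

\begin{Lem}\label{Lem:Stein}
Let $y\ge0$, $A\coloneqq\int_y^\infty|R'''|\,\Omega$, and $B\coloneqq\int_0^yJ'''\,\Omega$. Then
\begin{align}
 F^*(y)-\Phi(y)&=-y\Omega(y)-(2\Phi(y)-1)A+2\Pb(y)B,\label{Eq:Fstar}\\
 \tau(y)&\le\phi(y)+\Omega(y)-y\big(F(y)-\Phi(y)\big).\label{Eq:tau}
\end{align}
\end{Lem}
\begin{proof}
From $\dd\tau=-x\,\dd F$, $\dd H=\dd F-\tau\,\dd x$ and $\dd\Omega=H\,\dd x$ we get, for smooth $f$,
\[
 \dd(f\tau+f'H-f''\Omega)=(f'-xf)\,\dd F-f'''\Omega\,\dd x .
\]
Integrate this over $]y,\infty[$ with $f=R$, and over $]0,y]$ with $f=J$. With all functions taken at
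$y$, and $U\coloneqq\tau+yH-(1+y^2)\Omega$, the identities \eqref{Eq:RJ} yield
\[
 1-F=RU-H+y\Omega+A,\qquad F-\tfrac12=JU+H-y\Omega+B .
\]
Adding these gives $U=\phi\,(1-2A-2B)$, and then the second equation becomes \eqref{Eq:Fstar}. Finally
\[
 \tau+y(F-\Phi)-\Omega=\phi-\big(2\phi+y(2\Phi-1)\big)A-2(\phi-y\Pb)B\le\phi,
\]
since $A,B\ge0$ by \eqref{Eq:Omega}.
\end{proof}

\begin{Lem}\label{Lem:lower}
If $M\le1.6L$ and $y>0$, then $F(y-)\ge\Phi(y)-\phi_0L$.
\end{Lem}
\begin{proof}
Put $P\coloneqq F(y-)-\frac12\ge0$ and $t\coloneqq y-L$. The claim is $P\ge\phi_0(I(y)-L)$, so we may
assume $t>0$. By Lemma~\ref{Lem:key} and the monotonicity of $\tau$,
\begin{equation}\label{Eq:shift}
 P\ge F^*(y)-L\tau(y-)-\tfrac12\ge F^*(t)-\tfrac12 .
\end{equation}

{\em Case 1: $y\le2$ and $\xi\coloneqq t/y\le0.85$.} By \citet[Section 1]{Haagerup}, and by the bound
$\Gamma(x+\frac12)/\Gamma(x)\ge\sqrt x\,\ee^{-1/(8x)}$ for $x>0$ from \citet[Lemma 2.3]{MS},
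\begin{equation}\label{Eq:Haagerup}
 \E|S|\ge\sum a_i^2g(a_i^{-2}),\quad\text{where }\
 g(s)\coloneqq\frac{2\,\Gamma(\frac{s+1}2)}{\sqrt{\pi s}\,\Gamma(\frac s2)}\ge2\phi_0\Big(1-\frac1{4s}\Big).
\end{equation}
Since $\sum a_i^4\le ML$, this gives $\tau(0)\ge\phi_0(1-0.4L^2)$. By \eqref{Eq:shift},
\[
 P\ge t\tau(0)-\E[S(t-S);0<S\le t]\ge t\tau(0)-\tfrac14t^2P .
\]
In view of Lemma~\ref{Lem:elem}, it thus suffices to have
\[
 \frac{t(1-0.4L^2)}{1+t^2/4}+L\ge\frac y{1+y^2/6},\quad\text{equivalently}\quad
 3.9\xi^3-4.8\xi^2+2.4\xi\le\frac{1+\xi^2y^2/4}{1+y^2/6}.
\]
The last fraction is monotone in $y$, hence at least $\min\{1,0.6+0.6\xi^2\}$. On $[0,0.85]$ the cubic
is at most $0.97$, and also at most $0.54+0.6\xi^2$.

{\em Case 2: $y>2$ and $L\ge0.314$.} Here $1-F(y-)\le1/(2y^2)<\frac18<\phi_0L$.

{\em Case 3: neither of the above.} Then $L\le0.314$ and $t\ge5.3L$. Since
$I(y)-L\le I(t)-L(1-\ee^{-t^2/2})$, it suffices by \eqref{Eq:shift} to prove
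\[
 \Phi(t)-F^*(t)\le\phi_0L\,(1-\ee^{-t^2/2}).
\]
We may assume $F^*(t)\le\Phi(t)$, and then $t\tau(t)\le F^*(t)-\frac12\le\phi_0I(t)$. So \eqref{Eq:Fstar} and
\eqref{Eq:Omega} yield
\[
 \Phi(t)-F^*(t)\le\tfrac12M^2\tau(t)\big(t+\chi(t)\big)\le\phi_0L\cdot2.56\,L\,\theta(t)I(t).
\]
For $t\le1.4$ we have $2.56L\theta(t)I(t)\le\eta(t)t^2/2=1-\ee^{-t^2/2}$. For $t\ge1.4$ we have
$2.56L\theta(t)I(t)\le2.56\cdot0.314\cdot0.61\cdot1.2534<0.62<1-\ee^{-t^2/2}$.
\end{proof}

\begin{Lem}\label{Lem:upper}
If $M\le1.6L$ and $y\ge0$, then $F(y)\le\Phi(y)+\phi_0L$.
\end{Lem}
\begin{proof}
Assume $\delta\coloneqq F(y)-\Phi(y)>\phi_0L$. Then in particular $\phi_0L<\Pb(y)$.

{\em Case 1: $L\le0.43$ or $y+L\le\frac12$.} Here $\lambda\coloneqq1/(2M)\ge L+\chi(y)$, by
Lemma~\ref{Lem:elem} and $M\le\min\{1.6L,1\}$. From $\delta=H(y)+F^*(y)-\Phi(y)$ and
Lemmas~\ref{Lem:key} and~\ref{Lem:Stein} we get
\[
 (1+Ly)\,\delta\le L\phi(y)+(L-y-\lambda)\Omega(y)+2\Pb(y)B .
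\]
For $w\in[0,y]$, the bounds $|H|\le L\tau(0)$ and \eqref{Eq:Omega} give
\[
 \Omega(w)\le\Omega(y)+L\tau(0)\min\{y-w,\,1.28L\}.
\]
This minimum decreases in $w$, while $J'''$ increases. So Chebyshev's integral inequality and
\eqref{Eq:J3} yield
\[
 2\Pb(y)B\le\big(y+\chi(y)\big)\Omega(y)+L\tau(0)\theta(y)N,\qquad N\coloneqq2\int_0^y\min\{w,1.28L\}\,\dd w .
\]
The total coefficient of $\Omega(y)$ is therefore nonpositive. With $\rho\coloneqq\tau(0)/\phi_0<1.2534$
we obtain
\begin{equation}\label{Eq:contra}
 \eta(y)\big(Ly+\tfrac12y^2\big)\le Ly+1-\ee^{-y^2/2}<\rho\,\theta(y)N .
\end{equation}
This is impossible, as we now check using Lemma~\ref{Lem:elem}.

If $y\le1$ and $y\le1.28L$, then $N=y^2$, so $Ly+\frac12y^2\ge1.28N$, while $\rho\theta\le1.28\eta$.

If $1.28L<y\le1$, then $N=2.56Ly-1.6384L^2$, and $Ly+\frac12y^2\ge1.14N$ by the sign of a
discriminant. So we need $\rho\theta\le1.14\eta$. For $y\ge\frac13$ this follows from
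$\theta\le0.9\eta$. For $y<\frac13$ we have $M\le\frac5{12}$, and \eqref{Eq:tau} and \eqref{Eq:Omega} at zero
give $\rho\le(1-M^2/2)^{-1}<1.1$.

If $y>1$, then $N\le2.56Ly$ and $\theta\le0.61$, so \eqref{Eq:contra} implies $0.393<0.96Ly$. But
$Ly<y\Pb(y)/\phi_0\le\Pb(1)/\phi_0<0.4$.

{\em Case 2: $L>0.43$ and $t\coloneqq y+L>\frac12$.} Here $\phi_0L<\Pb(y)$ forces $y<0.95$. Put
$P\coloneqq F(y)-\frac12$ and $Q\coloneqq\E[S^2;S>y]\ge\frac12-y^2P$. Since $1-F^*(y)=Q-y\tau(y)$,
the bound $H\le L\tau$ and the Cauchy--Schwarz inequality give
\[
 Q\le\tfrac12-P+t\tau(y)\le\tfrac12-P+t\sqrt{Q\,(\tfrac12-P)} .
\]
So $Q\le r^2(\frac12-P)$, where $r\coloneqq\frac t2+\sqrt{1+t^2/4}$ solves $r^2=1+tr$. Hence
$P\le t/(2h)$ with
\[
 h\coloneqq r-\frac{y^2}r=\frac t2(1+y^2)+(1-y^2)\sqrt{1+t^2/4}\ge t(0.62+0.38y^2)+0.97(1-y^2),
\]
where we used $\sqrt{1+t^2/4}\ge0.97+0.12t$. On the other hand, $\delta>\phi_0L$ implies
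$P>\phi_0(t-y^3/6)$. Thus $h\,(1-y^3/(6t))<1.2534$.

For $y\le0.07$, the bound $t>\frac12$ gives $h\ge1.276$. In general, $t>y+0.43$ gives
$h\ge1.2366+0.62y-0.8066y^2+0.38y^3$, which increases in $y$. So on the intervals $[0,0.4]$,
$[0.4,0.85]$, $[0.85,0.95]$ the product $h\,(1-y^3/(6t))$ is at least
\[
 1.276\cdot0.987,\qquad1.379\cdot0.92,\qquad1.414\cdot0.896,
\]
respectively. Each of these exceeds $1.259$, a contradiction.
\end{proof}

\begin{Lem}\label{Lem:Rad}
Inequality \eqref{Eq:sym} holds for all Rademacher sums.
\end{Lem}
\begin{proof}
If $M\le1.6L$, in particular if $n=1$, this follows from Lemmas~\ref{Lem:lower} and~\ref{Lem:upper} and
symmetry. Let now $a\coloneqq M>1.6L$ and use induction on $n$. From $L\ge a^3$ we get $a^2<\frac58$, so
$s\coloneqq\sqrt{1-a^2}>0.61$.

Let $Z$ be standard normal. If $f^{(4)}\ge0$, then $f(w)+f(-w)$ is a convex function of $w^2$, so
$\E f(a\epsilon)\le\E f(aZ)$. By \eqref{Eq:phi3} this applies to
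$f(w)=1.381\phi_0w^4/(24s^4)\pm\Phi((x-w)/s)$, and it yields
\[
 \Big|\E\,\Phi\Big(\frac{x-a\epsilon}s\Big)-\Phi(x)\Big|\le0.1151\,\phi_0\frac{a^4}{s^4}.
\]
The inductive hypothesis for the other summands now gives
$\Delta\le\phi_0(L-a^3+0.19a^4)/s^3$. This is at most $\phi_0L$, since
\[
 L(1-s^3)+0.19a^4\le\tfrac58a\big(\tfrac32a^2-\tfrac38a^4\big)+0.19a^4\le0.98a^3 .\qedhere
\]
\end{proof}

\begin{Lem}\label{Lem:apriori}
Under the assumptions of Theorem~\ref{Thm:sym}, inequality \eqref{Eq:sym} holds if $L\ge1.08$.
\end{Lem}
\begin{proof}
Let $\mu=0$ and $\sigma=1$. By symmetry it suffices to show $\PP(S\le x)\le\Phi(x)+\phi_0L$. For
$x<0$ we have $\PP(S\le x)-\Phi(x)\le\frac12\min\{1,x^{-2}\}-\Phi(x)\le\Phi(1)-\frac12<\phi_0L$. The case
$x\ge1$ is trivial. So let $0\le x<1$. By \citet{Tyurin}, $|\E f(S)-\E f(Z)|\le L/6$ for $Z$ standard
normal and every $f$ with a $1$-Lipschitz second derivative. In particular
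\begin{equation}\label{Eq:Tyurin}
 \E|S|^3\le\E|Z|^3+L\le1.6+L .
\end{equation}
H\"older's inequality applied to $\E[S^2;|S|>x]\ge1-x^2$ therefore gives
\[
 2\PP(S>x)\ge\frac{(1-x^2)^3}{(1.6+L)^2}\ge\frac1{(1.6+L)^2}-0.42x^2\ge1-2\phi_0L-\big(2\Phi(x)-1\big).
\]
In the last step we used that $(1.6+L)^{-2}+2\phi_0L$ is increasing and exceeds $1$ at $L=1.08$.
\end{proof}

\begin{Lem}\label{Lem:drop}
Let $Y$ be a sum of independent Bernoulli variables with parameters $p_l$. Let $r\in\Z$,
$\nu\coloneqq\E Y-r$, and assume $\gamma\coloneqq\PP(Y=r)-\PP(Y=r+1)>\frac12$. Then
\[
 \gamma\le(1-\nu_+)\,\Pi,\quad\text{where }\ \Pi\coloneqq\prod_l\max\{p_l,1-p_l\}.
\]
\end{Lem}
\begin{proof}
Write $Y=r_0+Z-Z'$ with $r_0\coloneqq\#\{l:p_l>\frac12\}$, where $Z,Z'$ are independent Bernoulli sums
with all parameters at most $\frac12$, and with means $\lambda,\lambda'$. By induction on the number of
summands, such a sum takes each value $j\ge1$ with probability at most $\frac12$. Hence $r=r_0$ and
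$\nu=\lambda-\lambda'$. With $\alpha_j\coloneqq\PP(Z'=j)$ we have
$\gamma=\sum_{j\ge0}\PP(Z=j)(\alpha_j-\alpha_{j-1})$. This forces $\alpha_0>\frac12$, so the log-concave
sequence $(\alpha_j)_{j\ge0}$ decreases. Using $\PP(Z=1)\ge\lambda\PP(Z=0)$ and
$\alpha_1\le2\lambda'\alpha_0$, we get
\[
 \gamma\le\big(1-\lambda(1-2\lambda')_+\big)\Pi .
\]
So $\frac12<\Pi\le\ee^{-\lambda-\lambda'}$. If $\lambda>\frac12$, then $\lambda'<0.2$ and
$\gamma\le0.7\ee^{-1/2}<\frac12$. Thus $\lambda\le\frac12$, and $\lambda(1-2\lambda')\ge\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sym}]
Let the $X_i$ be centred. We use induction on the number of $i$ for which $|X_i|$ is not almost surely
constant, starting from Lemma~\ref{Lem:Rad}. Let $X_1$ be such a summand. The law of $X_1^2$ is a
mixture of laws with the same mean and at most two support points. Both $\PP(S\le x)$ and $L$ are affine
under such mixing. So we may assume that $|X_1|$ takes just two values $0\le a<b$.

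Regard $w\coloneqq\PP(|X_1|=b)\in[0,1]$ as a variable, and put
\[
 G(w)\coloneqq\Phi(x/\sigma_w)+\phi_0L_w,\qquad\Psi(w)\coloneqq\PP_w(S\le x)-G(w).
\]
By symmetry it suffices to refute the assumption that $\Psi$ takes a positive value for some fixed $x$.
The inductive hypothesis gives $\Psi\le0$ at $w=0$ and $w=1$, except that $\Psi(0+)=-\infty$ if $\sigma_0=0$.
So $\Psi$ has a positive maximum at some $w_0\in\,]0,1[$. Since $\PP_w(S\le x)$ is affine in $w$ and
$\Psi'(w_0)=0$, we get
\begin{equation}\label{Eq:tangent}
 \PP_{1/2}(S\le x)>G(w_0)+(\tfrac12-w_0)G'(w_0).
\end{equation}
Rescale so that $\sigma_{w_0}=1$, and write $L=L_{w_0}$. Then $L<1.08$ by Lemma~\ref{Lem:apriori}. Put
\[
 m\coloneqq\frac{a+b}2,\quad d\coloneqq\frac{b-a}2,\quad u\coloneqq(\tfrac12-w_0)(b^2-a^2),\quad
 s\coloneqq\sigma_{1/2}=\sqrt{1+u},
\]
\[
 K\coloneqq\frac{b^3-a^3}{b^2-a^2}=\frac{3m^2+d^2}{2m},\qquad
 g\coloneqq\frac{a^3+b^3}2-m^3-d^3=d^2(3m-d).
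\]
Then
\begin{equation}\label{Eq:Kg}
 Kg=\frac{d^2}{2m}(8m^3+a^3)\ge4m^2d^2\ge u^2,\qquad K^2\ge b^2\ge2u .
\end{equation}
The right hand side of \eqref{Eq:tangent} equals
$\Phi(x)-\frac u2x\phi(x)+\phi_0(L+Ku-\frac32Lu)$.

For $w=\frac12$, the variable $X_1$ has the law of $m\epsilon_1+d\epsilon_2$. Counting these as two summands,
we may apply the inductive hypothesis and obtain
\[
 \PP_{1/2}(S\le x)\le\Phi(x/s)+\phi_0\,\frac{L+Ku-g}{s^3}.
\]
By \eqref{Eq:phi3}, the second derivative of $v\mapsto\Phi(x/\sqrt v)$ is at most $0.35\phi_0/v^2$. Hence
\[
 \Phi(x/s)-\Phi(x)+\tfrac u2x\phi(x)\le0.35\phi_0(s^2-1-2\log s)\le0.7\phi_0(s-1)^2\max\{1,s^{-2}\}.
\]
So \eqref{Eq:tangent}, multiplied by $s^3/\phi_0$, implies
\[
 Ku(s^3-1)+g<L\big(1-\tfrac52s^3+\tfrac32s^5\big)+0.7(s-1)^2\max\{s,s^3\}.
\]
In particular $s\ne1$. Dividing by $(s-1)^2$, and using $g\ge u^2/K$ and $L<1.08$, we arrive at
\begin{equation}\label{Eq:final}
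 KA+\frac{(s+1)^2}K<B,
\end{equation}
where now
\[
 A\coloneqq s^3+2s^2+2s+1,\qquad B\coloneqq1.62s^3+3.24s^2+2.16s+1.08+0.7\max\{s,s^3\}.
\]

We show that \eqref{Eq:final} is false. Its left hand side is at least
$2A\sqrt{(s+1)/(s^2+s+1)}$, and the root decreases in $s$. For $s\le1$ this lower bound exceeds
$1.63A$, whereas $B\le1.62A$. For $1\le s\le1.2$ it exceeds $1.55A$, whereas $B/A$ increases to
$1.541\ldots$ on this interval.

For $s\ge1.2$ we use $1/K\ge2-K$. The left hand side of \eqref{Eq:final} is then at least
$Ks^2(s+1)+2(s+1)^2$, which is at least $B$ provided that
\[
 K\ge2.32-\frac{1.08}s-\frac{0.76}{s^2}.
\]
By \eqref{Eq:Kg} we have $K\ge\sqrt{2(s^2-1)}$, which settles this for $s\ge2$. On $[1.2,2]$, the concave
right hand side is at most $0.893+1.63(s-1.2)$, by its tangent at $1.2$. The concave function
$\sqrt{2(s^2-1)}$ exceeds this line at both endpoints, hence throughout.
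\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:BC}]
Put $d_i\coloneqq1-2p_i$ and $v_i\coloneqq p_i(1-p_i)=(1-d_i^2)/4$. Then
\[
 V\coloneqq\sigma^2=\sum v_i,\qquad\beta\coloneqq\sigma^3L=\sum v_i(1-2v_i)=\sum v_i\frac{1+d_i^2}2=\sum\frac{1-d_i^4}8 .
\]
Together with $\kappa_4=\sum v_i(1-6v_i)$ this gives the identity in \eqref{Eq:BC}. As we may replace $S$ by
$n-S$, it suffices to show for each $k\in\Z$ that
\[
 \Psi(p)\coloneqq\PP(S\le k)-\Phi\Big(\frac{k-\mu}\sigma\Big)-\CE\frac\beta{\sigma^3}<0 .
\]
Assume the contrary. Since $\beta\ge V/2$, we have $\Psi\to-\infty$ as $V\to0$. So we may take $p$ to be a
maximiser, with $\Psi(p)\ge0$. By \eqref{Eq:Schulz}, the $p_l$ lying in $]0,1[$ are not all equal. Among
them, choose $p_i$ with $|d_i|$ maximal, and $p_j\ne p_i$. Put
\[
 m\coloneqq\frac{d_i+d_j}2,\quad u\coloneqq\frac{(d_i-d_j)^2}4,\quad Q\coloneqq3m^2+u=d_i^2+d_id_j+d_j^2,
 \quad\rho\coloneqq\frac\beta V,
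\]
\[
 t\coloneqq k-\mu,\quad x\coloneqq\frac t\sigma,\quad\omega\coloneqq\frac{\phi(x)}{\CE}\le0.9737\,\ee^{-x^2/2},
\]
\[
 Y\coloneqq S-X_i-X_j,\quad\gamma\coloneqq\PP(Y=k-1)-\PP(Y=k),\quad\Gamma\coloneqq\frac{\sigma^3\gamma}{\CE}.
\]

{\em Step 1: the conditions for a maximum.} We may vary $u$ in both directions, keeping $m$ and the
other parameters fixed. Then $\mu$ is constant, $\PP(S\le k)$ is affine with slope $\gamma/4$, and
$V'=-\frac12$, $\beta'=-Q/2$, $\beta''=-\frac12$. So $\Psi'=0$ and $\Psi''\le0$ read
\begin{equation}\label{Eq:FS}
 \Gamma=\omega t+3\rho-2Q,\qquad8V+12Q\le15\rho+\omega t(3-x^2).
\end{equation}
By the choice of $i$ we have $\frac12\le\rho\le(1+d_i^2)/2$, and also $Q\ge\frac34d_i^2$. Hence
\begin{equation}\label{Eq:V}
 8V\le\tfrac{15}2+\omega t(3-x^2),
\end{equation}
and with \eqref{Eq:phi3} this gives $\sigma<1.06$. Eliminating $Q$, or else $\rho$, from \eqref{Eq:FS} yields
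\begin{align}
 \Gamma&\ge\tfrac14+\tfrac43V+\tfrac16\omega t(3+x^2)\ge\tfrac14+\tfrac43\sigma^2-0.426\sigma,\label{Eq:G1}\\
 \Gamma&\ge\tfrac85V+\tfrac25Q+\tfrac15\omega t(2+x^2).\label{Eq:G2}
\end{align}
The first inequality in \eqref{Eq:G1} and \eqref{Eq:V} together give
\begin{equation}\label{Eq:G3}
 \Gamma\ge\tfrac83V-1+\tfrac13\omega tx^2\ge\tfrac83\sigma^2-1-0.377\sigma .
\end{equation}

{\em Step 2: $\sigma>0.56$ and $\gamma>\frac12$.} The last member of \eqref{Eq:G1}, divided by $\sigma^3$,
decreases in $\sigma$. It exceeds $2.446>1/\CE$ at $0.56$, and $1.223>1/(2\CE)$ at $0.95$. Since
$\gamma\le1$, we get $\sigma>0.56$, and also $\gamma>\frac12$ if $\sigma\le0.95$. On $[0.95,1.06]$, the last
member of \eqref{Eq:G3} minus $1.221\sigma^3$ is concave and positive at both endpoints. As
$1.221>1/(2\CE)$, we get $\gamma>\frac12$ there too.

{\em Step 3: $Y$ is constant.} Let $\nu\coloneqq\E Y-(k-1)$, so that $t=m-\nu$. We have
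$\omega(2+x^2)\le2$ and $Q-|m|\ge-\frac1{12}$. So \eqref{Eq:G2} and $\sigma>0.56$ give
\[
 \sigma\gamma\ge\frac85\CE-\frac{2\CE}{5V}\Big(\frac1{12}+\nu_+\Big)\ge0.612-0.523\,\nu_+ .
\]
By Lemma~\ref{Lem:drop}, with $\Pi$ referring to $Y$, this implies $\sigma\Pi\ge0.612$.

Suppose that $Y$ has a nondegenerate summand $X_l$. Put $q\coloneqq\max\{p_l,1-p_l\}$ and
$c\coloneqq\frac14+2q(1-q)$, and let $v$ be the variance of $Y-X_l$. Since $v_i\le v_l$ and $v_j\le\frac14$,
\[
 V\Pi^2\le(c+v)\,q^2\ee^{-2v}.
\]
For $c\ge\frac12$ the right hand side is at most $cq^2$. For $c<\frac12$, that is, for $q>(2+\sqrt2)/4$, it is
at most $\frac12q^2\ee^{2c-1}$. This decreases in $q$ on that range and agrees with $cq^2$ at
$c=\frac12$. The maximum of $cq^2$ is $0.3666\ldots$, attained at $q=(3+\sqrt{13})/8$. So $\sigma\Pi<0.606$,
a contradiction.

{\em Step 4: conclusion.} Now $Y=k-1$, so $t=m$, $m^2\le1-2V$, $|x|<1.1$, and
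\[
 \PP(S\le k)-\Phi(x)=1-p_ip_j-\Phi(x)=\frac{1-V}2+\Big[\frac{m-m^2}2+\frac12-\Phi\Big(\frac m\sigma\Big)\Big].
\]
For $m\le0$ the bracket is at most $\frac12(\phi_0/\sigma-\frac12)^2$, since $\Phi'\le\phi_0$. For $m>0$ we have
$\Phi(x)-\frac12\ge0.33x\ge0.46m$, so the bracket is at most $0.001$, which is smaller still because
$V\le\frac12$. Therefore $\Psi(p)\ge0$ and $\rho\ge\frac12$ imply
\[
 \CE\le\tfrac54\sigma-\sigma^3+\frac{\phi_0^2}\sigma-\phi_0 .
\]
The right hand side has derivative at most $\frac54-2\sqrt3\,\phi_0<0$, and at $\sigma=0.56$ it equals
$0.40964\ldots<\CE$. This contradiction completes the proof.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem[Bobkov et al.(2001)]{BGH}
Bobkov, S.G., G\"otze, F. and Houdr\'e, C. (2001). On Gaussian and Bernoulli covariance representations.
{\em Bernoulli} {\bf 7}, 439--451.
\bibitem[Chistyakov(2002)]{Chistyakov}
Chistyakov, G.P. (2002--2003). A new asymptotic expansion and asymptotically best constants in Lyapunov's
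theorem, I--III. {\em Theory Probab. Appl.} {\bf 46} and {\bf 47}.
\bibitem[Esseen(1956)]{Esseen}
Esseen, C.-G. (1956). A moment inequality with an application to the central limit theorem.
{\em Skand. Aktuarietidskr.} {\bf 39}, 160--170.
\bibitem[Goldstein and Reinert(1997)]{GR}
Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application
to simple random sampling. {\em Ann. Appl. Probab.} {\bf 7}, 935--952.
\bibitem[Haagerup(1981)]{Haagerup}
Haagerup, U. (1981). The best constants in the Khintchine inequality. {\em Studia Math.} {\bf 70}, 231--283.
\bibitem[He and Cheng(2026)]{HC}
He, H. and Cheng, G. (2026). The Berry--Esseen constant conjecture is eventually true. arXiv:2609.06358.
\bibitem[Hipp and Mattner(2008)]{HM}
Hipp, C. and Mattner, L. (2008). On the normal approximation to symmetric binomial distributions.
{\em Theory Probab. Appl.} {\bf 52}, 516--523.
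\bibitem[Hoeffding(1956)]{Hoeffding1956}
Hoeffding, W. (1956). On the distribution of the number of successes in independent trials.
{\em Ann. Math. Statist.} {\bf 27}, 713--721.
\bibitem[Kolmogorov(1953)]{Kolmogorov}
Kolmogorov, A.N. (1953). Some recent work on limit theorems in probability theory (in Russian).
{\em Vestnik Moskov. Univ.}, no.~10, 29--38.
\bibitem[Lorden(1970)]{Lorden}
Lorden, G. (1970). On excess over the boundary. {\em Ann. Math. Statist.} {\bf 41}, 520--527.
\bibitem[Mattner(2022)]{Mattner}
Mattner, L. (2022). Extreme expectations of Bernoulli convolutions given their first few moments are
attained at shifted convolutions of as few binomials. arXiv preprint, April 2022.
\bibitem[Mattner and Schulz(2018)]{MS}
Mattner, L. and Schulz, J. (2018). On normal approximations to symmetric hypergeometric laws.
{\em Trans. Amer. Math. Soc.} {\bf 370}, 727--748. Numbering as in arXiv:1404.7657.
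\bibitem[Schulz(2016)]{Schulz}
Schulz, J. (2016). {\em The Optimal Berry--Esseen Constant in the Binomial Case}. Dissertation,
Universit\"at Trier.
\bibitem[Shevtsova(2012)]{Shevtsova2012}
Shevtsova, I.G. (2012). Moment-type estimates with asymptotically optimal structure for the accuracy of the
normal approximation. {\em Ann. Math. Inform.} {\bf 39}, 241--307.
\bibitem[Shevtsova(2013)]{Shevtsova2013}
Shevtsova, I.G. (2013). On the absolute constants in the Berry--Esseen inequality and its structural and
nonuniform improvements (in Russian). {\em Inform. Primen.} {\bf 7}(1), 124--125.
\bibitem[Stein(1972)]{Stein}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of
dependent random variables. {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf 2}, 583--602.
\bibitem[Tyurin(2009)]{Tyurin}
Tyurin, I.S. (2009). New estimates of the convergence rate in the Lyapunov theorem. arXiv:0912.0726.
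\bibitem[Vatutin and Mikhailov(1983)]{VM}
Vatutin, V.A. and Mikhailov, V.G. (1983). Limit theorems for the number of empty cells in an equiprobable
scheme for group allocation of particles. {\em Theory Probab. Appl.} {\bf 27}, 734--743.
\end{thebibliography}}
\end{document}
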